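# Fresnel Mask Ptychography: Uniqueness without Randomness and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness of ptychographic solution from oversampled diffraction patterns is proved for a deterministic mask, the $m\times m$ Fresnel mask with parameter $\rho$. For a raster scheme whose adjacent masks share at least two rows or columns, every object without zeros on the edges of the illuminated squares is determined, up to a global phase, for all but finitely many $\rho$ in a period. The exceptional values lie in a finite set depending only on the edge pixels, and explicit good values are given when these pixels are algebraic numbers. For objects without zeros and $m\ge 9$, the result extends to connected irregular schemes under a $3\times3$ overlap condition.

Examples show that one shared column is not enough and that the condition on zeros cannot be dropped. For the periodic scheme with 50% overlap and $q^2$ masks, the spectral gap is shown to be positive under the same hypothesis on the edges. It is, however, at most $C/(\rho mq^2)$ when $1/m\le\rho\le1/2$ and the object has bounded variation and is bounded away from zero.

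## 1. Introduction

In ptychography a mask is scanned across an object, and a diffraction pattern is recorded at each position. Chen and Fannjiang [1] showed that very little overlap is needed for uniqueness if the mask is random. Their theorem concerns a given object and a mask with $m^2$ independent, continuously distributed phases. Randomness makes the $z$-transform of the masked object irreducible [2], which leaves only translations and twin images to be excluded.

The experiments in [1] also use the Fresnel mask, the quadratic phase produced by a point source. It is much easier to realize and has a single parameter $\rho$. On uniqueness for this mask, [1] has only a negative result: twin images exist for a four-pattern scheme when $\rho$ is an integer. Irrational values of $\rho$ are chosen there to avoid the twins, without a proof that uniqueness follows.

The method of [1] cannot supply such a proof, because irreducibility fails. For the blank object $f\equiv1$, the $z$-transform under the Fresnel mask splits into $2(m-1)$ linear factors for every $\rho$. Any subset of them can be conjugate-inverted without changing the diffraction pattern.

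The purpose of this work is to show that the one parameter $\rho$ can nevertheless replace the $m^2$ random phases, and to identify what is lost in the replacement.

### 1.1. Oversampled diffraction pattern

Let $m\ge3$, $d=m-1$, $\mathcal M=\{0,\dots,d\}^2$ and $\mathcal M^{\mathbf t}=\mathbf t+\mathcal M$. We call $\mathcal M^{\mathbf t}$ a *window*. The union of its first and last rows and columns is denoted by $\partial\mathcal M^{\mathbf t}$. The mask is

$$
\mu(\mathbf n)=a(\mathbf n)\,\lambda^{\kappa(n_1)+\kappa(n_2)},\qquad \kappa(j)=j(j-d),\qquad \lambda=e^{\mathrm i\pi\rho/m},\qquad \mathbf n\in\mathcal M. \tag{1.1}
$$

Here $\rho\in\mathbb R$, and $a$ is any known complex profile without zeros. The case $a\equiv1$ is the Fresnel mask of [1], up to a constant and a linear phase, neither of which affects uniqueness.

For an object $f$ put

$$
P^{\mathbf t}(\mathbf z)=\sum_{\mathbf n\in\mathcal M}\mu(\mathbf n)f(\mathbf t+\mathbf n)\,\mathbf z^{\mathbf n}.
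$$

The oversampled diffraction pattern consists of the values of $|P^{\mathbf t}|$ at the points with $z_1^{2m-1}=z_2^{2m-1}=1$. Since $|P^{\mathbf t}|^2$ has frequencies in $[-d,d]^2$, these values determine $|P^{\mathbf t}|$ on the whole torus.

For a set $S$ of pixels, let $K=K(S)$ be the algebraic closure in $\mathbb C$ of the field generated by the real and imaginary parts of the values of $a$ and $f|_S$. It is countable and closed under conjugation. Our hypothesis on $S$ is

$$
f\text{ has no zero on }S,\quad\text{and}\quad \lambda\notin K(S). \tag{H}
$$

### 1.2. Ptychographic schemes

A scheme is a set $\mathcal T\subset\mathbb Z^2$ of shifts, and the object is a function on $\bigcup_{\mathbf t\in\mathcal T}\mathcal M^{\mathbf t}$. Either $\mathcal T$ is finite, or both $\mathcal T$ and the object are $n$-periodic in each coordinate. The *frame* of the scheme is $\bigcup_{\mathbf t\in\mathcal T}\partial\mathcal M^{\mathbf t}$. We consider two overlap conditions.

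**(R)** *Raster schemes.* $\mathcal T=\mathcal T_1\times\mathcal T_2$, each $\mathcal T_i$ has at least two elements, and consecutive elements differ by at most $m-2$.

**(G)** *General schemes.* The intersection graph of the windows is connected. For every $\mathbf t\in\mathcal T$ and $i\in\{1,2\}$, there is $\mathbf t'\in\mathcal T$ with $t_i'\ne t_i$ such that $\mathcal M^{\mathbf t}\cap\mathcal M^{\mathbf t'}$ contains a $3\times3$ square.

The *minimalist scheme* of [1] has $m$ even, $\mathcal T=\frac m2\mathbb Z^2$ and period $n=qm/2$ with $q\ge2$. We take $m\ge4$, so that it satisfies (R).

### 1.3. Main contributions

Our main result is uniqueness, among all complex objects and up to a global phase, in two cases (Corollary 2.7):

- under (R), when (H) holds on the frame;
- under (G), when $m\ge9$ and (H) holds on the whole object.

For an object meeting the condition on zeros, only finitely many $\rho$ modulo $2m$ fail (Corollary 2.8). Under (R), the pixels off the frame are arbitrary; they may vanish or depend on $\rho$. If $a$ and the relevant pixels are algebraic, for example floating point numbers, then the values $\rho=6/(5\pi)$ and $\rho=3/(25\pi)$ used in [1] are good.

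The earlier results for a single scanned deterministic mask that we know of are of two kinds. Those covering all nonvanishing objects use all shifts [3, 4, 5]; see [6] for recent work in the continuum. Those allowing large steps cover almost every object [7, 8], and so say nothing about a given blank, separable or periodic object. Our result applies to each such object without zeros, with steps as large as $m-2$. Wavefront curvature has long been proposed in optics as a route to uniqueness [9]. For unrestricted objects on a square, however, a single pattern always admits a twin image (cf. [10]).

The proof treats $\lambda$ as a variable and compares the zeros of the edge polynomials as $\lambda\to0$ and $\lambda\to\infty$. It uses Hayes' factorization principle [11] and standard facts on valuations and Newton polygons [12, 13]. Criteria of Newton polygon type were used in [14] to force irreducibility through the shape of the support. We allow reducibility, and show that overlapping windows cannot exchange factors consistently.

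For the minimalist scheme with a phase mask, we prove that (H) on the frame gives a positive spectral gap $1-\gamma$ (Theorem 3.1). We then strengthen the bound $\gamma>1-C/q^2$ of [1] to $\gamma\ge1-C/(\rho mq^2)$. This holds for $a\equiv1$, $1/m\le\rho\le1/2$, and objects of bounded variation that are bounded away from zero (Theorem 4.1).

Finally, Proposition A.1 shows that $m-2$ in (R) cannot be replaced by $m-1$ and that neither part of (H) can be omitted.

## 2. Uniqueness of ptychographic solution

Throughout this section, $g$ is an object with the same diffraction patterns as $f$. We write $Q^{\mathbf t}$ for its polynomials and set $r=g/f$ wherever $f\neq0$.

### 2.1. One diffraction pattern

Fix a window, drop the superscript $\mathbf t$, and assume (H) on its boundary. For a polynomial $C$ of degree or bidegree $\mathbf b$, let $C^*(\mathbf z)=\mathbf z^{\mathbf b}\,\overline{C(1/\bar{\mathbf z})}$. We first recall the factorization principle in the form needed here.

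**Proposition 2.1** (cf. [11]). *There are polynomials $G,H$ and a constant $c\ne0$ such that*

$$
P=GH,\qquad Q=c\,GH^*. \tag{2.1}
$$

*The four corner coefficients of $Q$, $G$ and $H$ are nonzero.*

*Proof.* The extreme Fourier coefficients of $|Q|^2=|P|^2$ are products of opposite corner coefficients. Hence those of $Q$ are nonzero. Write $P=GH$ and $Q=GC$ with $H,C$ coprime. Then $HH^*=CC^*$, so $C$ divides $H^*$. As $C$ and $H$ have the same bidegree, $C=cH^*$. Corner coefficients multiply under products, which gives the last assertion. ∎

We factor polynomials of one variable as $p(0)\prod(1-\alpha z)$. By a *root* we always mean one of these numbers $\alpha$, the reciprocal of a zero. The roots of $p^*$ are the numbers $1/\bar\alpha$.

Let $p$ and $\hat p$ be the bottom and top edges of $P$, that is, the coefficients of $z_2^0$ and $z_2^d$. Let $\tilde p$ be the bottom edge of $Q$. The bottom edge of $H^*$ is the star of the top edge of $H$. Therefore, in lowest terms,

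$$
\frac{\tilde p(z)}{p(z)}=\text{const}\cdot\frac{\prod_{\beta\in J}(1-\beta z)}{\prod_{\alpha\in I}(1-\alpha z)},\qquad |I|=|J|, \tag{2.2}
$$

where $I$ consists of roots of $p$ and $J$ of roots of $\hat p^*$. The set playing the role of $I$ for the top edge is

$$
\hat I=\{1/\bar\beta:\beta\in J\}. \tag{2.3}
$$

We call direction 1 *active* if $I\ne\emptyset$. Direction 2 is treated in the same way, using the left and right edges.

Every edge of $P$ has the form

$$
p(z)=\sum_{j=0}^dp_jz^j,\qquad p_j=c_j\lambda^{\kappa(j)},\quad c_j\in K\setminus\{0\}. \tag{2.4}
$$

Since $\kappa(d-j)=\kappa(j)$, the setting is invariant under reflection of either axis.

By (H), $K(\lambda)$ is a rational function field. Let $E\subset\mathbb C$ be a finite Galois extension of it containing the roots of all the edges under consideration and of their stars. Write $\mathrm N$ and $\mathrm{Tr}$ for its norm and trace. The valuations of $E$ trivial on $K$ fall into three classes $\mathcal V_+,\mathcal V_-,\mathcal V_0$, normalized so that $v(\lambda)=1,-1,0$ respectively. We use the following standard facts [12].

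- The Galois group is transitive on $\mathcal V_+$, and $v(\mathrm Nx)=\sum_\sigma v(\sigma x)$.
- An element with $v(x)\ge0$ for all $v$ lies in $K$.
- If $v(x)\ge0$ on $\mathcal V_0\cup\mathcal V_+$, then $\mathrm Nx\in K[\lambda]$.
- If $v(x)=0$ on $\mathcal V_0\cup\mathcal V_+$, or on $\mathcal V_0\cup\mathcal V_-$, then $\mathrm Nx\in K\setminus\{0\}$.

The last fact holds because a rational function whose zeros and poles are confined to one point of the projective line is constant.

**Proposition 2.2.** *Let $p$ and $\hat p$ have the form (2.4).*

1. *The roots of $p$ have valuation zero on $\mathcal V_0\cup\mathcal V_-$. Those of $\hat p^*$ have valuation zero on $\mathcal V_0\cup\mathcal V_+$.*
2. *For each $v\in\mathcal V_+$, the roots of $p$ have the distinct valuations $2j-m$, $j=1,\dots,d$.*
3. *At most one root of $p$ lies in $K$, and every other root has negative valuation for some $v\in\mathcal V_+$. A common root of $p$ and $\hat p^*$ lies in $K$.*

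*Proof.* We have $\kappa\le0$ on $[0,d]$ and $\kappa(0)=\kappa(d)=0$. In the cases listed in (1), the Newton polygon is therefore horizontal. For $v\in\mathcal V_+$, the Newton polygon of $p$ is the graph of the convex sequence $\kappa$, whose slopes are $\kappa(j)-\kappa(j-1)=2j-m$. This proves (2). Part (3) follows because elements of $K\setminus\{0\}$ have valuation zero and elements without poles lie in $K$. ∎

The next proposition reduces uniqueness in a window to its edges.

**Proposition 2.3.** *If neither direction is active, then $Q$ is a constant multiple of $P$.*

*Proof.* Each edge of $H$ is proportional to the corresponding edge of $H^*$. By Proposition 2.2(3), it has degree at most one. Thus every coefficient of $H$ is a corner coefficient. The ratios $H^*_{\mathbf n}/H_{\mathbf n}$ agree along each edge, so they are all equal. ∎

Let $r_0,\dots,r_d$ and $\hat r_0,\dots,\hat r_d$ be the values of $r$ on the bottom and top rows. Thus $r_j=\tilde p_j/p_j$, and $r_j/r_0\in E$ by (2.2). The following is the key step.

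**Proposition 2.4.** *Let $0<j<d$. Then $\mathrm N(r_d/r_0)\in K\setminus\{0\}$ and $\mathrm N(r_j/r_0)\in K[\lambda]$, and likewise for the top row. If both $\mathrm N(r_j/r_0)$ and $\mathrm N(\hat r_j/\hat r_0)$ lie in $K\setminus\{0\}$, then direction 1 is not active.*

*Proof.* By (2.2), $r_d/r_0=\prod_J\beta/\prod_I\alpha$. The first assertion follows from Proposition 2.2(1). Reflecting the first axis if necessary, we may now assume $j\le d/2$. Put $h=m-2j\ge1$.

Up to sign, $\tilde p_j/\tilde p_0$ is the $j$-th elementary symmetric function of the roots of $\tilde p$. These are the roots of $p$ with $I$ replaced by $J$. Hence $v(r_j/r_0)\ge0$ on $\mathcal V_0$.

For $v\in\mathcal V_+$, the $j$ smallest valuations of roots of $p$ are at most $-h<0$, and their sum is $v(p_j/p_0)$. The inserted roots have valuation zero. So $v(r_j/r_0)\ge0$, with strict inequality if $I$ contains a root with $v(\alpha)\le-h$. In particular $\mathrm N(r_j/r_0)\in K[\lambda]$.

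Now suppose that both norms are nonzero constants and that $I\ne\emptyset$. Then $v(r_j/r_0)=0$ for every $v\in\mathcal V_+$. Together with Proposition 2.2(3), this gives

$$
s:=\min\{v(\alpha):\alpha\in I,\ v\in\mathcal V_+\}\in(-h,0].
$$

Expand the quotient of products in (2.2) as $1+\sum_{l\ge1}\phi_lz^l$. Then

$$
\frac{r_j}{r_0}=1+\sum_{l=1}^j\phi_l\frac{p_{j-l}}{p_j},\qquad \phi_1=\sum_I\alpha-\sum_J\beta .
$$

For all $v\in\mathcal V_+$ we have

$$
v(\phi_l)\ge ls,\qquad v(p_{j-l}/p_j)=l(h+l-1)\ge lh. \tag{2.5}
$$

Fix $v\in\mathcal V_+$ and multiply the Galois conjugates of $r_j/r_0$. We obtain

$$
\mathrm N(r_j/r_0)=1+\mathrm{Tr}(\phi_1)\frac{p_{j-1}}{p_j}+R,\qquad v(R)\ge2(s+h).
$$

The last two terms have positive valuation, so the constant on the left equals 1. They must therefore cancel. Since $s+h>0$, this forces

$$
v(\mathrm{Tr}\,\phi_1)>s. \tag{2.6}
$$

Suppose $s<0$. Every conjugate of an element of $I$ is a root of $p$ with valuation at least $s$. Exactly one root of $p$ has valuation $s$, and it occurs in $\mathrm{Tr}\,\phi_1$ with a positive integer coefficient. The conjugates of elements of $J$ have valuation zero. Hence $v(\mathrm{Tr}\,\phi_1)=s$, contrary to (2.6).

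So $s=0$, and $I=\{\alpha\}$ with $\alpha\in K$. The same argument on the top row gives $\hat I\subset K$. By (2.3), $J=\{\beta\}$ with $\beta\in K$. Then $\phi_1=\alpha-\beta$ is a nonzero element of $K$, which again contradicts (2.6). ∎

### 2.2. Two aligned masks

**Theorem 2.5.** *Let $\mathbf t'=\mathbf t+\delta\mathbf e_i$ with $1\le\delta\le m-2$, and assume (H) on $\partial\mathcal M^{\mathbf t}\cup\partial\mathcal M^{\mathbf t'}$. Then direction $i$ is active in neither window.*

*Proof.* Take $i=1$, and use primes for the second window. On the bottom row, $r_\delta=r_0'$ and $r_d=r'_{d-\delta}$. Hence

$$
\mathrm N\Big(\frac{r_\delta}{r_0}\Big)\,\mathrm N\Big(\frac{r'_{d-\delta}}{r'_0}\Big)=\mathrm N\Big(\frac{r_d}{r_0}\Big)\in K\setminus\{0\}.
$$

Both factors on the left are polynomials in $\lambda$, so both are nonzero constants. The same holds on the top row. Proposition 2.4 now applies to each window. ∎

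### 2.3. Two masks in general position

When no edges are aligned, the interior coefficients must be compared.

**Theorem 2.6.** *Let $m\ge9$ and $1\le|t_i-t_i'|\le m-3$ for $i=1,2$. Assume (H) on $\mathcal M^{\mathbf t}\cup\mathcal M^{\mathbf t'}$. Then no direction is active in either window, and the two diffraction patterns determine $f$ on the union up to a global phase.*

*Proof.* After reflections we may take $\mathbf t=0$ and $\mathbf t'=\boldsymbol\delta$, with $1\le\delta_i\le d-2$. Primes refer to the second window. A point reflection exchanges the windows, so every statement about the first has a mirror image for the second. The coordinates of the centers are $o_i=d/2$ and $o_i'=d/2+\delta_i$. Let $O=[\delta_1,d]\times[\delta_2,d]\subset\mathbb R^2$.

The factors of $P$ and $P'$ can be scaled to have coefficients algebraic over $K(\lambda)$, and then the same holds for their stars. Divide $g$ by $r(0)$, which only changes the constants in (2.1). Since $r(\boldsymbol\delta)\ne0$, all values of $r$ on the union are now algebraic over $K(\lambda)$. Enlarge $E$ to contain these values and coefficients.

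*Step 1: valuations of the factors.* For $v\in\mathcal V_+$ and a polynomial $C$, put

$$
T_C(\eta)=\min_{\mathbf n}\{v(C_{\mathbf n})-\mathbf n\cdot\eta\},\qquad\eta\in\mathbb R^2.
$$

This function is concave, and $T_{CD}=T_C+T_D$ by Gauss's lemma [13]. Since $v(P_{\mathbf n})=\kappa(n_1)+\kappa(n_2)=-v(P^*_{\mathbf n})$,

$$
T_P(\eta)=\sum_{i=1}^2\sum_{j=1}^d\min(0,2j-m-\eta_i),\qquad T_{P^*}(\eta)=d\sum_{i=1}^2\min(0,-\eta_i).
$$

Both functions are affine on the cells of a rectangular grid. Concave functions with an affine sum are affine, so $T_H$ and $T_{H^*}$ are affine on the respective cells. Their mixed second differences therefore vanish. Each is thus a function of $\eta_1$ plus a function of $\eta_2$.

Letting one variable tend to $\pm\infty$ identifies these functions from the edges. In particular, opposite edges of $H$ have the same root valuations. Scale $H$ and a multiple $\tilde H$ of $H^*$ to have constant term 1. Then

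$$
T_H(\eta)=\sum_i\sum_\alpha\min(0,v(\alpha)-\eta_i),\qquad T_{\tilde H}(\eta)=\sum_i\sum_\alpha\min(0,-\eta_i), \tag{2.7}
$$

where $\alpha$ runs over the roots of the edge of $H$ on the $i$-th axis. Let $I_i,J_i$ be the sets in (2.2) for that edge. The roots outside $I_i$ are also roots of the edge of $\tilde H$, so they have valuation zero.

Let $s_i=\min\{v(\alpha):\alpha\in I_i,\ v\in\mathcal V_+\}\le0$, with $s_i=0$ if $I_i$ is empty. Write $\tilde H/H=\sum_{\mathbf j}\phi_{\mathbf j}\mathbf z^{\mathbf j}$. We claim:

**(a)** $v(\phi_{\mathbf j})\ge\mathbf j\cdot\mathbf s$ for all $v\in\mathcal V_+$.

**(b)** If direction $i$ is active, then $v(\phi_{\mathbf e_i})=s_i$ for some $v\in\mathcal V_+$.

**(c)** If $\mathbf j\ne0$ and $\phi_{\mathbf j}\ne0$, then $j_i\ge1$ for some active direction $i$.

By (2.7), $T_H(\mathbf s)=T_{\tilde H}(\mathbf s)=0$. So the coefficients of $H$ and $\tilde H$ obey the bound in (a), and the bound passes to their quotient.

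For (b), use $\phi_{\mathbf e_i}=\sum_{I_i}\alpha-\sum_{J_i}\beta$. If $s_i<0$, choose $v$ attaining $s_i$; exactly one term has that valuation. If $s_i=0$, the roots of this edge of $H$ have valuation zero on $\mathcal V_+$, and hence so do those of the opposite edge. By Proposition 2.2 and (2.3), $I_i$ and $J_i$ each consist of one element of $K$. These elements are distinct, which gives (b).

Claim (c) follows from the definition if $\mathbf j$ lies on an axis, and from Proposition 2.3 otherwise.

*Step 2: location of the exchanged roots.* For $v\in\mathcal V_+$, let

$$
Y_i=\{(d+v(\alpha))/2:\alpha\in I_i\}\subset\{\tfrac12,\tfrac32,\dots,d-\tfrac12\}.
$$

Substitute $\eta_i=2\xi_i-d$ in $T_Q-T_P$ and use (2.7). This gives

$$
\min_{\mathbf x\in\mathcal M}\{v(r(\mathbf x))+|\mathbf x-\xi|^2\}=\operatorname{dist}(\xi,\mathcal M)^2+\psi(\xi), \tag{2.8}
$$

where

$$
\psi(\xi)=\text{const}+\sum_{i=1}^2\sum_{y\in Y_i}\big(|\xi_i-y|-|\xi_i-o_i|\big).
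$$

Define $Y_i'$ and $\psi'$ in the same way, translated by $\boldsymbol\delta$.

Each summand of $\psi$ is nondecreasing as $\xi_i$ moves toward $o_i$, and is constant on each side of $[0,d]$. By (2.8), $v(r(\mathbf x))\ge\psi(\mathbf x)$ on $\mathcal M$. Equality holds at the corners, as one sees by sending $\xi$ to infinity along a diagonal. So if $\hat{\mathbf x}$ is a corner nearest to $\mathbf x$,

$$
v(r(\mathbf x))\ge\psi(\mathbf x)\ge\psi(\hat{\mathbf x})=v(r(\hat{\mathbf x})). \tag{2.9}
$$

By Proposition 2.4, $v(\mathrm Nr)$ takes one value on the four corners of a window. Summing (2.9) over the conjugates of $v$ shows that this value is the minimum of $v(\mathrm Nr)$ on the window. Each window contains a corner of the other, so the two minima are equal.

Equality therefore holds in (2.9) at $\mathbf x=\boldsymbol\delta$ for every $v$. No point of $Y_i$ can then lie between $\delta_i$ and a nearest endpoint of $[0,d]$. Together with the mirror statement, this gives, for every $v\in\mathcal V_+$,

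$$
\begin{aligned}
\delta_i\ge d/2&\ \Longrightarrow\ Y_i\subset(-\infty,\delta_i),\quad Y_i'\subset(d,\infty),\\
\delta_i<d/2&\ \Longrightarrow\ Y_i\subset(\delta_i,\infty),\quad Y_i'\subset(-\infty,d).
\end{aligned} \tag{2.10}
$$

*Step 3: large overlaps.* We claim that, for every $v\in\mathcal V_+$,

$$
\delta_i<d/2\ \Longrightarrow\ Y_i\subset\{o_i\},\quad Y_i'\subset\{o_i'\}. \tag{2.11}
$$

Let $\xi\in O$ have no coordinate in $\frac12\mathbb Z$, and let $[\xi]$ be the nearest lattice point. Differentiating (2.8) shows that the minimum is attained at $\mathbf x=[\xi]-\frac12\nabla\psi(\xi)$.

If $\xi_l>o_l$, then $\partial_l\psi\le0$. If $\xi_l<o_l$, then (2.10) gives

$$
\tfrac12\partial_l\psi=\#\{y\in Y_l:y<\xi_l\}\le[\xi_l]-\delta_l.
$$

In both cases $x_l\ge\delta_l$, so $\mathbf x\in O$. The same holds for the second window. Both minima may thus be taken over the common pixels, and $\psi=\psi'$ on $O$.

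If $\delta_i<d/2$, the line $\xi_i=o_i$ passes through the interior of $O$. Across it, $\partial_i\psi$ jumps by $-2\,\#(Y_i\setminus\{o_i\})$. The jump of $\partial_i\psi'$ is nonnegative, because $o_i\ne o_i'$. Hence $Y_i\subset\{o_i\}$, and (2.11) follows by symmetry.

*Step 4: comparison on a $3\times3$ square.* Choose three consecutive integers $\Omega_i\subset[\delta_i,d]$ as follows. If $\delta_i\ge3$, choose them in $[o_i,o_i']$. If $\delta_i\le2$, take $\{2,3,4\}$, which lies to the left of or at both centers since $d\ge8$. The square $\Omega=\Omega_1\times\Omega_2$ then lies in one closed quadrant of each window.

In each window, take the corner $\hat{\mathbf x}$ of that quadrant as the origin. Use the coordinates $n_i=|x_i-\hat x_i|\le d/2$, and apply Step 1 at this corner. The root corresponding to $y\in Y_i$ now has valuation $2|y-\hat x_i|-d$. Put

$$
\varepsilon_i(\mathbf x)=s_i+m-2n_i,\qquad\mathbf x\in\Omega.
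$$

This number is positive. That is clear if $s_i=0$. Otherwise $\delta_i\ge d/2$ by (2.11), and (2.10) gives $|y-\hat x_i|\ge n_i+\frac12$, so $\varepsilon_i\ge2$.

Comparing coefficients in $Q=\text{const}\cdot P\tilde H/H$ yields

$$
\frac{r(\mathbf x)}{r(\hat{\mathbf x})}=1+\sum_{0\ne\mathbf j\le\mathbf n}\phi_{\mathbf j}\frac{P_{\mathbf n-\mathbf j}}{P_{\mathbf n}}. \tag{2.12}
$$

By (a) and (2.5), the term with index $\mathbf j$ has valuation at least $j_1\varepsilon_1+j_2\varepsilon_2$. By (c), each nonzero term therefore has valuation at least $\varepsilon_i(\mathbf x)$ for some active $i$. The inequality is strict unless $\mathbf j=\mathbf e_i$.

Suppose that some direction is active in some window. Consider only those of $\varepsilon_1,\varepsilon_2,\varepsilon_1',\varepsilon_2'$ that belong to active directions, and let $\varepsilon_*$ be their least value on $\Omega$. Each depends affinely on one coordinate, with slope $\pm2$. Relabeling if necessary, suppose that $\varepsilon_1=\varepsilon_*$ on one side of $\Omega$. Let $\mathbf x^1$ be the midpoint of that side, where $n_1\ge2$. Let $\mathbf x^0$ be the center of $\Omega$.

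All the functions considered exceed $\varepsilon_*$ at $\mathbf x^0$. All except $\varepsilon_1$ also exceed it at $\mathbf x^1$:

- The functions $\varepsilon_2$ and $\varepsilon_2'$ take the same values at $\mathbf x^1$ as at $\mathbf x^0$.
- If $\varepsilon_1'$ and $\varepsilon_1$ have opposite slopes, then $\varepsilon_1'(\mathbf x^1)>\varepsilon_1'(\mathbf x^0)$.
- If their slopes agree, then $\delta_1\le2$ and $s_1=s_1'=0$ by (2.11). So $\varepsilon_1'-\varepsilon_1=\pm2\delta_1\ne0$.

Choose $v$ as in (b). Formula (2.12) for the first window gives

$$
v\big(r(\mathbf x^1)/r(\mathbf x^0)-1\big)=\varepsilon_*,
$$

while the same formula for the second window gives a strictly larger value. This is a contradiction.

So no direction is active. By Proposition 2.3, $r$ is constant on each window, hence on their union. For the original $g$, this constant has modulus one because the patterns agree. ∎

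### 2.4. Multi-part ptychography

**Corollary 2.7.** *Assume one of the following:*

1. *the scheme satisfies (R), and (H) holds on the frame;*
2. *the scheme satisfies (G), $m\ge9$, and (H) holds on the whole object.*

*Then every complex object with the same diffraction patterns as $f$ equals $e^{\mathrm i\theta}f$ for some $\theta\in\mathbb R$.*

*Proof.* For each window and each direction, the overlap condition provides a second window to which Theorem 2.5 or Theorem 2.6 applies. In case (1), only Theorem 2.5 is needed. So no direction is active, and Proposition 2.3 gives $g=c_{\mathbf t}f$ on $\mathcal M^{\mathbf t}$ with $|c_{\mathbf t}|=1$. Two intersecting windows share a corner of one of them, where $f\ne0$. By connectedness, all the $c_{\mathbf t}$ are equal. ∎

**Corollary 2.8.** *Fix $a$ and a scheme as in Corollary 2.7. Fix nonzero values of $f$ on the frame in case (1), or everywhere in case (2).*

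1. *Outside a finite set of $\rho$ modulo $2m$, every object with these values is determined up to a global phase.*
2. *If these values and those of $a$ are algebraic numbers, then this holds whenever $\pi\rho$ is a nonzero algebraic number or $\rho$ is an algebraic irrational.*

*Proof.* Consider the set of $\lambda$ on the unit circle for which some object with the given values is not determined. It is semialgebraic by the Tarski–Seidenberg theorem [15]. By Corollary 2.7 it is contained in the countable field $K$. A countable semialgebraic set is finite, which proves (1).

In (2), $K$ is the field of algebraic numbers. The number $\lambda=e^{\mathrm i\pi\rho/m}$ is transcendental, by the Hermite–Lindemann theorem in the first case and the Gelfond–Schneider theorem in the second [16]. ∎

**Remark 2.9.** Transcendence serves only to name a good value of $\rho$. Since the exceptional set is finite, all values sufficiently close to a good one are also good.

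## 3. Fixed point algorithms

Consider the minimalist scheme with $|a|\equiv1$. Let $A^*$ map an object to its diffracted fields, scaled to be an isometry. Put $\omega=\operatorname{sgn}(A^*f)$, with $\operatorname{sgn}0=1$.

Propositions 3.1 and 3.3 of [1] characterize the true solution among the fixed points of Douglas–Rachford (DR) and alternating projections (AP). Their proofs use randomness only through uniqueness, so they apply when (H) holds on the frame. The local convergence rates in [1, Theorem 3.4] are $\gamma$ for DR and $\gamma^2$ for AP, where

$$
1-\gamma^2=\min\big\{\|\Re(\bar\omega\odot A^*u)\|^2:\ \|u\|=1,\ \Re\langle u,\mathrm if\rangle=0\big\} \tag{3.1}
$$

and $\odot$ is the componentwise product. The proof in [1] that $\gamma<1$ does use randomness. We replace it as follows.

**Theorem 3.1.** *For the minimalist scheme with $|a|\equiv1$, if (H) holds on the frame, then $\gamma<1$.*

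*Proof.* Suppose $\Re(\bar\omega\odot A^*u)=0$. We show that $u\in\mathrm i\mathbb Rf$.

In a given window, let $U$ be the polynomial of $u$, and now let $r=u/f$ on the boundary. The function $\Re(\bar PU)$ vanishes on the sampling grid, hence on the torus. Its extreme Fourier coefficients give

$$
\hat r_0=-\bar r_d,\qquad\hat r_d=-\bar r_0. \tag{3.2}
$$

Write $U/P=C/H$ in lowest terms. The identity $\Re(\bar PU)=0$ shows that $H$ divides $P^*$ as well as $P$. By Proposition 2.2(3), $H$ has bidegree at most $(1,1)$ and its edge roots lie in $K$. The bidegree of $C$ is at most that of $H$.

Let $\Delta=r_0-r_d$. We claim that

$$
r_j=r_0+\Delta\,\ell_j,\qquad 0<j<d, \tag{3.3}
$$

for some nonconstant $\ell_j\in K[\lambda]$. The bottom edge of $U$ divided by $p$ is a rational function of degree at most one, with values $r_0$ at $0$ and $r_d$ at $\infty$. If $\Delta=0$ it is constant, and any $\ell_j$ will do. Otherwise it equals $r_d+\Delta/(1-\alpha z)$ with $\alpha\in K\setminus\{0\}$. Then (3.3) holds with

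$$
\ell_j=\sum_{l=1}^j\alpha^lp_{j-l}/p_j .
$$

For $j\le d/2$, this is a nonzero element of $\lambda K[\lambda]$ by (2.5). For $j>d/2$, the same argument from the other end applies to $-1-\ell_j$. This proves the claim.

Let primes denote the next window, displaced by $\delta\mathbf e_1$ with $\delta=m/2$. Apply (3.3) at the two ends of the shared part of the bottom row. Apply it also at the left end of the shared part of the top row, and conjugate using (3.2). We obtain

$$
r_0'=r_0+\Delta\ell,\qquad r_d=r_0'+\Delta'\ell',\qquad r_d'=r_d-\Delta\overline{\ell''},
$$

with nonconstant $\ell,\ell',\ell''\in K[\lambda]$. The first and third equations give $\Delta'=\Delta(1+\ell+\overline{\ell''})$. The first two then give

$$
\Delta\big[1+\ell+(1+\ell+\overline{\ell''})\,\ell'\big]=0.
$$

Since $\overline{\ell''}\in K[\lambda^{-1}]$, the bracket is a Laurent polynomial of top degree $\deg\ell+\deg\ell'$. It is nonzero by (H), so $\Delta=0$.

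By (3.2) and the same argument in direction 2, $r$ takes a single value $c$ at the four corners, and $c$ is purely imaginary. All coefficients of $H$ are corner coefficients, so $C=cH$ and $U=cP$. The constants agree on intersecting windows. ∎

## 4. Convergence rate bound

Proposition 4.1 of [1] gives $\gamma>1-C/q^2$ for every mask. For the Fresnel mask and a regular object, the gap is smaller by a further factor $\rho m$.

The mechanism is familiar from defocus imaging [17]. A quadratic phase sends each position in the window to its own frequency. A slowly varying phase error in the object therefore becomes, approximately, a phase error at the detector, where it is not measured. Our test function is a smooth version of the one in [1].

**Theorem 4.1.** *Consider the minimalist scheme with $a\equiv1$ and $1/m\le\rho\le1/2$. Suppose that $0<f_{\min}\le|f|\le1$ and that, summing over one period,*

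$$
\sum_{\mathbf x}|f(\mathbf x+\mathbf e_1)-f(\mathbf x)|\le Ln .
$$

*Then, for an absolute constant $C$,*

$$
\gamma\ge\gamma^2\ge1-\frac{C\,(1+L/q)}{f_{\min}^2\,\rho\,m\,q^2}. \tag{4.1}
$$

**Remark 4.2.** The number $L$ bounds the average total variation of a row. It stays bounded when a fixed piecewise smooth image is sampled more finely. For such images, with $\rho$ and $q$ fixed, the gap tends to zero as the resolution increases.

*Proof.* Take $u=\mathrm i(\cos(2\pi x_1/n)-c)f$, with $c\in\mathbb R$ chosen so that $\langle u,f\rangle=0$. Then

$$
\|u\|^2\ge f_{\min}^2n^2/2=f_{\min}^2m^2q^2/8. \tag{4.2}
$$

Fix a window. Let $F(\mathbf n)=f(\mathbf t+\mathbf n)$ on $\mathcal M$ and $F=0$ elsewhere. Extend $\mu$ to $\mathbb Z^2$ by (1.1), and put $h=\mu F$ and $y=(n_1-d/2)/m$. On this window the masked test function is $\mathrm i(c_{\mathbf t}+\Theta(y))h$, where $c_{\mathbf t}$ is real and

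$$
\Theta(y)=\cos(\vartheta_{\mathbf t}+4\pi y/q)-\cos\vartheta_{\mathbf t}
$$

for some real $\vartheta_{\mathbf t}$.

Fix a smooth real cutoff $\chi$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Let

$$
\varphi(w)=\sum_{j\in\mathbb Z}b_je^{-2\pi\mathrm ijw}
$$

be the real 1-periodic function equal to $(\chi\Theta)(w/\rho)$ for $|w|\le\frac12$. The derivatives of $\chi\Theta$ of orders $0$ to $4$ are $O(1/q)$. Hence

$$
|b_j|\le C\rho q^{-1}(1+\rho|j|)^{-4}. \tag{4.3}
$$

Since $\Theta(y)=\varphi(\rho y)$ on $\mathcal M$,

$$
\Theta h=\sum_jb_j\,h(\cdot-j\mathbf e_1)+\sum_jb_jR_j,\qquad R_j=e^{-2\pi\mathrm ij\rho y}h-h(\cdot-j\mathbf e_1).
$$

The Fourier transform of the first sum is $\varphi(w_1)\hat h(\mathbf w)$, a real multiple of $\hat h$ at every frequency. So neither this sum nor $c_{\mathbf t}h$ contributes to $\Re(\bar\omega\odot A^*u)$.

For the remainder, the identity $\mu(\mathbf n-j\mathbf e_1)=\mu(\mathbf n)\lambda^{j^2}e^{-2\pi\mathrm ij\rho y}$ gives

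$$
|R_j|=|F-\lambda^{j^2}F(\cdot-j\mathbf e_1)|.
$$

Let $L_{\mathbf t}$ be the horizontal variation of $f$ inside the window. Then $\sum_{\mathbf t}L_{\mathbf t}\le4Ln$. Since $|F|\le1$,

$$
\|F-F(\cdot-j\mathbf e_1)\|^2\le2\|F-F(\cdot-j\mathbf e_1)\|_1\le2|j|(2m+L_{\mathbf t}).
$$

Also $|\lambda^{j^2}-1|\le\pi\rho j^2/m$ and $\|F\|\le m$. Therefore

$$
\|R_j\|\le\pi\rho j^2+\sqrt{2|j|(2m+L_{\mathbf t})}.
$$

Each $R_j$ is supported in two $m\times m$ squares, so its normalized sampled transform has norm at most $\sqrt2\|R_j\|$. By (4.3) and $\rho m\ge1$, the contribution of this window to $\|\Re(\bar\omega\odot A^*u)\|^2$ is at most

$$
2\Big(\sum_j|b_j|\,\|R_j\|\Big)^2\le\frac C{q^2}\Big(\frac1{\rho^2}+\frac{m+L_{\mathbf t}}\rho\Big)\le\frac{C(m+L_{\mathbf t})}{\rho q^2}.
$$

The sum over the $q^2$ windows is at most $Cm(1+L/q)/\rho$. Dividing by (4.2) and using (3.1) proves (4.1). ∎

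## 5. Conclusion and discussion

We have shown that, for objects without zeros on the frame of a raster scheme, the random mask of [1] can be replaced by a Fresnel mask. Two shared rows or columns suffice, and only finitely many values of $\rho$ in a period must be avoided. For objects without zeros and $m\ge9$, the same holds for schemes satisfying (G).

The replacement has two costs. First, objects vanishing along the window edges can be ambiguous for every $\rho$ (Proposition A.1). Our theorem thus does not cover loosely supported images such as the phantom in [1]. Second, for regular objects and fixed $\rho\le1/2$, the spectral gap closes at least as fast as $1/m$ (Theorem 4.1).

We have not determined whether the $3\times3$ overlap in Theorem 2.6 can be reduced to $2\times2$. Nor do we claim that the order in (4.1) is attained, since Theorem 3.1 gives no quantitative lower bound on the gap.

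## Appendix A. Twin images and translations with a Fresnel mask

The following examples mark the limits of Corollary 2.7. Part (2) adapts a translation ambiguity known for sparse signals [3, 7]. Part (4) extends the twin image of [1, Appendix A] beyond $q=2$ for the blank object. We call an object *ambiguous* if its diffraction patterns do not determine it up to a global phase.

**Proposition A.1.** *Let $a\equiv1$.*

1. *If $\mathcal T\subset(m-1)\mathbb Z\times\mathbb Z$, then $f\equiv1$ is ambiguous whenever $\lambda^{2(m-2)}\ne1$.*
2. *Let $\tau\ge2$ divide $m$, and let $\mathcal T\subset\tau\mathbb Z\times\mathbb Z$ be finite. Every nonzero object vanishing on the columns $x_1\equiv-1\pmod\tau$ is ambiguous for every $\rho$.*
3. *For the schemes in (2) and every $\rho$, some object with $1\le|f|\le2$ is ambiguous.*
4. *In the minimalist scheme, $f\equiv1$ is ambiguous whenever $\rho$ is an integer, $\rho q$ is even, and $m/2$ does not divide $\rho$.*

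*Proof.* Let $p(z)=\sum_{j=0}^d\lambda^{\kappa(j)}z^j$. Then $p^*(z)=\sum_j\lambda^{-\kappa(j)}z^j$, and $|p^*|=|p|$ on the unit circle.

(1) Put $g(\mathbf x)=\lambda^{-2\kappa(x_1\bmod d)}$. Since $\kappa(0)=\kappa(d)=0$, every window has $P=p(z_1)p(z_2)$ and $Q=p^*(z_1)p(z_2)$. The object $g$ takes the distinct values $1$ and $\lambda^{2(m-2)}$.

(2) Put $g(\mathbf x)=\lambda^{-2x_1}f(\mathbf x-\mathbf e_1)$, with $g=0$ where $\tau$ divides $x_1$. From $\kappa(j)-\kappa(j-1)=2j-m$ we get $Q^{\mathbf t}=\lambda^{-m-2t_1}z_1P^{\mathbf t}$. The supports of $f$ and $g$ differ.

(3) Let $F$ equal 2 on $\tau\mathbb Z$ and 1 on the other integers. Put $f(\mathbf x)=\lambda^{-x_1^2}F(x_1)$ and $g(\mathbf x)=\lambda^{-x_1^2}F(x_1+1)$. With $w=\lambda^{-d-2t_1}z_1$, the polynomials $P^{\mathbf t}$ and $Q^{\mathbf t}$ are a common factor times

$$
\sum_{j<\tau}F(j)w^j\qquad\text{and}\qquad\sum_{j<\tau}F(\tau-1-j)w^j,
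$$

respectively. These have equal moduli for $|w|=1$, while $|f|\ne|g|$.

(4) Let $\tau=m/2$ and $g(\mathbf x)=\lambda^{-2\kappa(x_1)}$. Since $\kappa(x+\tau)-\kappa(x)=mx+\tau(1-\tau)$, we have

$$
g(\mathbf x+\tau\mathbf e_1)=(-1)^{\rho(\tau-1)}g(\mathbf x).
$$

So $g$ is $n$-periodic, and every window has $Q=\pm p^*(z_1)p(z_2)$. Finally, $g(\mathbf e_1)/g(0)=e^{-2\pi\mathrm i\rho/\tau}\ne1$. ∎
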